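# FORWARD-BACKWARD ALGORITHMS WITH LARGE PROXIMAL PARAMETERS: FROM SUBDIFFERENTIALS TO MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $0\in Ax+Bx$ in Hilbert spaces, where $A$ is maximally monotone and is used through its resolvents, and $B$ is monotone and Lipschitz-continuous. We prove a transfer principle for methods with finitely many steps and prescribed coefficients. Suppose that such a method has a dimension-free worst-case estimate when $A$ is a subdifferential and $B$ ranges over a class stable under products and dilations. Then a relaxed form of the method, with other proximal parameters but no additional steps, has a corresponding estimate for every maximally monotone $A$. Up to an arbitrarily small loss, the constant is unchanged for the distance to a solution, and is multiplied by 4 for the residual.

Next, let $B=\nabla g+C$, with $g$ convex, $\nabla g$ $L$-Lipschitz, and $C$ monotone and $M$-Lipschitz. For a prescribed number $N$ of iterations, we give an explicit algorithm with residual $O(L/N^2+M/N)R$, where $R$ is the initial distance to a solution. In infinite dimension this order is optimal for deterministic methods, and large parameters are necessary: if they add up to at most $T$, no residual below $R/(5T)$ can be guaranteed.

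**Keywords.** Monotone inclusion, forward-backward algorithm, relaxation, Nesterov acceleration, cyclic monotonicity

**MSC:** 47H05, 47J25, 65K15, 90C25, 90C60

## 1. INTRODUCTION

The forward-backward algorithm [22, 26] seeks a zero of $A+B$ by alternating explicit steps on $B$ with resolvent steps on $A$. Attouch, Peypouquet and Redont [4] compared its relaxed form with the backward-forward algorithm, which discretizes a regularized Newton dynamic [1, 2]. In that dynamic, the Levenberg-Marquardt coefficient is the inverse of the proximal parameter. They kept it constant, and asked what can be gained by letting it vanish. They also asked how these methods combine with Nesterov's acceleration [4, Section 6.2 (ii), (iii)].

Behind these questions lies a gap between operators and functions. Call an element of $(A+B)x$ a *residual* at $x$. For a maximally monotone $A$ and a cocoercive $B$, the classical algorithm gives residuals of order $N^{-1/2}$ after $N$ steps (see [12]). Anchoring or inertia improves this to $N^{-1}$ [15, 21], which is optimal for a fixed resolvent [25]. For $A=\partial f$ and $B=\nabla g$, the order $N^{-2}$ is attained [16, 19]. The proofs of this last rate use the values of $f$, which have no counterpart for a general $A$.

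We show that the part of this gap due to $A$ disappears when the proximal parameters may be chosen freely. Our main result, Theorem 3.2, converts any method with prescribed coefficients and a dimension-free distance or residual estimate for subdifferentials into a method for maximally monotone operators. No step is added, and only the factor stated in the abstract is lost. The conversion relaxes both components of the backward step, whereas each algorithm of [4] relaxes one of them. We also give an explicit algorithm for $A+\nabla g+C$. It has the optimal order, and the sum of its proximal parameters is as small as possible, up to an absolute constant.

The closest rates we know of are those of Chen, Lan and Ouyang [10], who obtain $O(L/N^2+M/N)$ for gap-type criteria in variational inequalities, and of the sliding method in [17]. The usual passage to small residuals, by a fixed Tikhonov regularization [24], costs a logarithm. For minimization problems, this logarithm is removed in [16, 18, 19]. Large proximal parameters are combined with inertia in [3], for $B=0$. The reduction in [8] goes from unconstrained to composite minimization, and stays within the functional framework. To our knowledge, the transfer principle is new.

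Section 2 introduces relaxed backward steps and shows that they can replace convexity. The transfer principle is proved in Section 3. Section 4 contains the explicit algorithm, Section 5 the lower bounds, and Section 6 some further remarks.

## 2. LINEAR METHODS AND RELAXED BACKWARD STEPS

All Hilbert spaces are real, and we follow the terminology of [6]. For a maximally monotone $A:\mathscr H\rightrightarrows\mathscr H$ and $\gamma>0$, we write $J_{\gamma A}=(I+\gamma A)^{-1}$. A *subdifferential* is always that of a proper, lower-semicontinuous, convex function. We shall use several times the identity
$$
\langle aw+bw',ax+bx'\rangle=(a+b)\big(a\langle w,x\rangle+b\langle w',x'\rangle\big)-ab\langle w-w',x-x'\rangle, \tag{1}
$$
valid for all $a,b\in\mathbf R$.

### 2.1. The methods and their relaxations

**Definition 2.1.** A *linear method* is a finite list of instructions, independent of $\mathscr H$, $A$, $B$ and the initial point $x_0$. At first, only $x_0$ is stored. Each instruction forms a prescribed linear combination $y$ of the stored vectors, and performs one of the following:

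- a *forward step*, which stores $By$;
- a *backward step* with a prescribed parameter $\tau>0$, which stores the unique pair $(x,v)\in\operatorname{gra}A$ such that $x+\tau v=y$.

The *output* $\hat x$ is a prescribed linear combination of the stored vectors. The *final residual* is $r=v+Bx$, where $(x,v)$ comes from the last backward step.

For example, $N$ iterations of FISTA [7], or of Halpern's iteration for the forward-backward operator, form a linear method. We number the backward steps from $1$ to $N$, so that
$$
x_k+\tau_kv_k=y_k. \tag{2}
$$

To *relax* the backward steps, we keep (2), but no longer ask that $v_k\in Ax_k$. Instead, $x_k$ and $v_k$ are built from auxiliary pairs $(z_j,w_j)\in\operatorname{gra}A$.

Take $\tau_k=\tau$ and $y_k=x_{k-1}-\tau Bx_{k-1}$. Given $\lambda_k>0$, set $\gamma_k=\tau/\lambda_k$, and consider the two choices
$$
x_k=x_{k-1}+\lambda_k(z_k-x_{k-1}),\qquad v_k=w_k, \tag{FB}
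$$
$$
x_k=z_k,\qquad v_k=w_{k-1}+\lambda_k^{-1}(w_k-w_{k-1}). \tag{BF}
$$
With the first, (2) reads $z_k=J_{\gamma_kA}(x_{k-1}-\gamma_kBx_{k-1})$, and we obtain the relaxed forward-backward algorithm. With the second, it reads
$$
\gamma_k^{-1}(x_k-x_{k-1})+w_k-w_{k-1}+\lambda_k(w_{k-1}+Bx_{k-1})=0.
$$
This is the discrete regularized Newton dynamic. For constant $\gamma_k$, it is the backward-forward algorithm [4, Section 6.1].

### 2.2. The inequalities supplied by convexity

Let $\mathcal I_n=\{1,\dots,n,*\}$, where $*$ labels a reference point. A *circulation* on $\mathcal I_n$ is a family of numbers $\omega_{ij}\ge0$, $i\ne j$, such that $\sum_j\omega_{ij}=\sum_j\omega_{ji}$ for every $i$. Given pairs $(x_i,v_i)_{i\in\mathcal I_n}$, set
$$
\mathcal M_\omega=\sum_{i\ne j}\omega_{ij}\langle v_i,x_i-x_j\rangle .
$$
If $v_i\in\partial f(x_i)$ for all $i$, then $\langle v_i,x_i-x_j\rangle\ge f(x_i)-f(x_j)$, and so $\mathcal M_\omega\ge0$. This can fail on the graph of a monotone operator. The next example shows how relaxation restores it.

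**Example 2.2.** Let $B=\nabla g$, with $g$ convex and $\nabla g$ $L$-Lipschitz, and let $\tau L\le1$. Whenever $x_k+\tau v_k=x_{k-1}-\tau\nabla g(x_{k-1})$, the descent lemma gives, for all $x$,
$$
g(x_k)-g(x)+\langle v_k,x_k-x\rangle\le\frac1{2\tau}\big(\|x_{k-1}-x\|^2-\|x_k-x\|^2\big).
$$
Add these inequalities with weight $1$ for $x=x_*$ and weight $k-1$ for $x=x_{k-1}$. We get
$$
N\big[g(x_N)-g(x_*)+\langle v_*,x_N-x_*\rangle\big]+\mathcal M_\omega\le\frac1{2\tau}\|x_0-x_*\|^2,
$$
where the nonzero weights are $\omega_{k*}=1$, $\omega_{k,k-1}=k-1$ and $\omega_{*N}=N$.

Now take $\lambda_k=1/k$, so that $\gamma_k=k\tau$. For (FB),
$$
\mathcal M_\omega=\sum_{k=1}^N\langle w_k-v_*,z_k-x_*\rangle .
$$
For (BF), identity (1) gives
$$
\mathcal M_\omega=N\langle w_N-v_*,z_N-x_*\rangle+\sum_{k=2}^Nk(k-1)\langle w_k-w_{k-1},z_k-z_{k-1}\rangle .
$$
In both cases, monotonicity alone yields $\mathcal M_\omega\ge0$ for every $(x_*,v_*)\in\operatorname{gra}A$.

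### 2.3. Arbitrary circulations

The same can be done for every circulation, if both components are relaxed.

**Lemma 2.3.** *Let $\omega$ be a circulation on $\mathcal I_n$. For $1\le k\le n$, there are $d_k\ge0$ and probability vectors $(p_{kj})_j$, $(q_{kj})_j$ on $\mathcal I_{k-1}$ such that, for all pairs $(x_i,v_i)$,*
$$
\mathcal M_\omega=\sum_{k=1}^nd_k\Big\langle v_k-\sum_{j\in\mathcal I_{k-1}}q_{kj}v_j,\ x_k-\sum_{j\in\mathcal I_{k-1}}p_{kj}x_j\Big\rangle . \tag{3}
$$

*Proof.* We argue by induction, the case $n=0$ being trivial. Set $d_n=\sum_j\omega_{nj}=\sum_i\omega_{in}$. If $d_n=0$, the index $n$ does not occur, and any probability vectors will do for it.

Otherwise, set $p_{nj}=\omega_{nj}/d_n$ and $q_{ni}=\omega_{in}/d_n$, and write $\bar x=\sum_jp_{nj}x_j$ and $\bar v=\sum_iq_{ni}v_i$. The terms of $\mathcal M_\omega$ that contain the index $n$ add up to
$$
d_n\langle v_n,x_n-\bar x\rangle+d_n\sum_iq_{ni}\langle v_i,x_i-x_n\rangle
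=d_n\langle v_n-\bar v,x_n-\bar x\rangle+d_n\sum_{i,j}q_{ni}p_{nj}\langle v_i,x_i-x_j\rangle .
$$
Hence $\mathcal M_\omega=d_n\langle v_n-\bar v,x_n-\bar x\rangle+\mathcal M_{\omega'}$, where $\omega'_{ij}=\omega_{ij}+d_nq_{ni}p_{nj}$ for distinct $i,j\in\mathcal I_{n-1}$. In passing from $\omega$ to $\omega'$, the outgoing and incoming sums at $i$ both decrease by $d_nq_{ni}p_{ni}$. Thus $\omega'$ is a circulation, and the induction hypothesis applies. □

**Proposition 2.4.** *Fix a circulation $\omega$ on $\mathcal I_n$, and $\tau_1,\dots,\tau_n>0$. There is a rule that receives $y_1,\dots,y_n$ one at a time, and answers each $y_k$ with a pair $(x_k,v_k)$ satisfying (2), with the following properties:*

(i) *Each answer uses prescribed linear combinations and at most one resolvent of $A$, with a prescribed positive parameter.*

(ii) *For every maximally monotone $A$ and every $(x_*,v_*)\in\operatorname{gra}A$, we have $\mathcal M_\omega\ge0$.*

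*Proof.* Use Lemma 2.3. At step $k$, write $p=p_{k*}$ and $q=q_{k*}$. The vectors
$$
a=\sum_{j=1}^{k-1}p_{kj}x_j,\qquad b=\sum_{j=1}^{k-1}q_{kj}v_j
$$
are already known. If $p,q>0$, set
$$
\gamma_k=\frac{\tau_kq}{p},\qquad u=\frac{y_k-a-\tau_kb}{p},\qquad z_k=J_{\gamma_kA}u,\qquad w_k=\frac{u-z_k}{\gamma_k},
$$
and answer
$$
x_k=a+pz_k,\qquad v_k=b+qw_k.
$$
Then (2) holds. The $k$-th term of (3) equals $d_kpq\langle w_k-v_*,z_k-x_*\rangle$, which is nonnegative because $w_k\in Az_k$.

If $p=0$, take $x_k=a$ and determine $v_k$ from (2). If $p>0$ and $q=0$, take $v_k=b$ and determine $x_k$ from (2). In these two cases the $k$-th term of (3) is zero. □

## 3. TRANSFER TO THE OPERATOR SETTING

To use Proposition 2.4, we must know that a worst-case estimate depends on convexity through a single circulation. This follows from the duality argument of performance estimation [13, 29], which we need in the following form.

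**Lemma 3.1.** *Consider a family of "experiments", each of which provides pairs $(x_i,v_i)_{i\in\mathcal I_n}$ in some Hilbert space, and a real number $Q$. Suppose that:*

(a) *the arrays $\big((\langle v_i,x_i-x_j\rangle)_{i,j},Q\big)$ form a convex set;*

(b) *$Q\ge0$ whenever the pairs lie in the graph of a subdifferential;*

(c) *in some experiment, the $x_i$ are distinct and the pairs lie in the graph of the subdifferential of a strictly convex function.*

*Then there is a circulation $\omega$ such that $Q\ge\mathcal M_\omega$ in every experiment.*

*Proof.* Each directed simple cycle $\sigma$ in $\mathcal I_n$, of length at least 2, defines a circulation with weights 0 and 1. If $\mathcal M_\sigma\ge0$ for all $\sigma$, the pairs are cyclically monotone. Every cyclically monotone set is contained in the graph of a subdifferential [27], so (b) then gives $Q\ge0$.

Therefore, the convex set of vectors $\big((\mathcal M_\sigma)_\sigma,-Q\big)$ does not meet the open positive orthant. By separation, there are nonnegative numbers $\theta_\sigma,\theta$, not all zero, such that $\sum_\sigma\theta_\sigma\mathcal M_\sigma\le\theta Q$ in every experiment. In the experiment of (c), every $\mathcal M_\sigma$ is positive, which forces $\theta>0$. Take $\omega=\sum_\sigma(\theta_\sigma/\theta)\,\sigma$. □

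We impose the following conditions on the forward operators.

**Assumption 1.** $\mathcal B$ is a nonempty class of monotone maps with a common Lipschitz constant, each acting on a nonzero Hilbert space. If $B,B'\in\mathcal B$ and $t>0$, then $\mathcal B$ contains the *product* $(x,x')\mapsto(Bx,B'x')$ and the *dilation* $x\mapsto tB(x/t)$.

Examples are the $L$-Lipschitz gradients of convex functions, the $\beta$-cocoercive maps, and the monotone $M$-Lipschitz maps. In each case one may also require a given modulus of strong monotonicity, or keep only the affine maps.

An *instance* consists of a space $\mathscr H$, a map $B\in\mathcal B$ on $\mathscr H$, a maximally monotone $A$ and a point $x_0$. It is *convex* if $A$ is a subdifferential $\partial f$.

### 3.1. The transfer principle

**Theorem 3.2.** *Let Assumption 1 hold, let $\mathsf P$ be a linear method with $N\ge1$ backward steps, and let $0\le c<c'$. In each of the following cases, there is a linear method $\mathsf P'$ with the stated property, which has no more forward steps and no more backward steps than $\mathsf P$.*

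(i) *(Distance.) Suppose that $\mathsf P$ satisfies $\|\hat x-x_*\|\le c\|x_0-x_*\|$ for every convex instance and every $x_*\in\operatorname{zer}(A+B)$. Then, for every instance and every such zero, $\mathsf P'$ satisfies*
$$
\|\hat x-x_*\|\le c'\|x_0-x_*\|.
$$

(ii) *(Residual.) Suppose that $\mathsf P$ satisfies $\|r\|\le c\|x_0-x_*\|$ for every convex instance and every $x_*\in\operatorname{zer}(A+B)$. Then, for every instance and every such zero, $\mathsf P'$ satisfies*
$$
\|r\|\le4c'\|x_0-x_*\|.
$$

(iii) *(Values.) Suppose that each $B\in\mathcal B$ is a gradient $\nabla g$, and that $\mathsf P$ satisfies $(f+g)(x_N)\le(f+g)(x)+c\|x_0-x\|^2$ for every convex instance and every $x$. Suppose also that $x_1,\dots,x_N$ are distinct in some instance where $f$ is real-valued and strictly convex. Then, for every instance, $\mathsf P'$ satisfies*
$$
g(\hat x)-g(x)+\langle v,\hat x-x\rangle\le c\|x_0-x\|^2\qquad\text{for all }(x,v)\in\operatorname{gra}A.
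$$

*Proof.* We begin with two observations that apply to any linear method. A *free run* is obtained by choosing $B\in\mathcal B$, a point $x_0$ and arbitrary pairs $(x_k,v_k)$, and storing these pairs in place of the results of the backward steps. This determines the vectors $y_k$ and $\hat x$, and the defects
$$
e_k=x_k+\tau_kv_k-y_k,\qquad \|e\|^2=\sum_{k=1}^N\|e_k\|^2.
$$

First, suppose that all the pairs lie in $\operatorname{gra}\partial f$. Then $x_k=J_{\tau_k\partial f}(y_k+e_k)$. Resolvents are nonexpansive, and the maps of $\mathcal B$ have a common Lipschitz constant. By induction on the instructions, every stored vector is within $K\|e\|$ of its value in the exact run on $(\partial f,B,x_0)$. Here and below, $K$ and $K'$ denote constants independent of the run.

Second, dilating $B$ by $t$ and multiplying all vectors by $t$ gives another free run, in which scalar products are multiplied by $t^2$. The product of two free runs is a free run, in which scalar products add. When $B=\nabla g$, differences of values of $g$ behave in the same way. Using dilations by $\sqrt s$ and $\sqrt{1-s}$, with $0<s<1$, we obtain condition (a) of Lemma 3.1 for each family considered below.

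(i): An experiment is a free run of $\mathsf P$, together with an arbitrary point $x_*$ and $v_*=-Bx_*$. If all $N+1$ pairs lie in $\operatorname{gra}\partial f$, then $x_*$ is a zero of $\partial f+B$. The hypothesis and the first observation give
$$
\|\hat x-x_*\|\le c\|x_0-x_*\|+K\|e\|.
$$
Since $c'>c$, Young's inequality provides $K'$ such that condition (b) holds for
$$
Q=c'^2\|x_0-x_*\|^2+K'\|e\|^2-\|\hat x-x_*\|^2.
$$
For (c), take distinct points $x_i$ and $v_i=v_*+x_i-x_*$.

Lemma 3.1 yields a circulation $\omega$ on $\mathcal I_N$. Let $\mathsf P'$ be $\mathsf P$ with its backward steps replaced by the rule of Proposition 2.4. This is a linear method with no additional steps. Its run on any instance, together with a zero $x_*$, gives an experiment with $e=0$ and $(x_*,v_*)\in\operatorname{gra}A$. Hence $Q\ge\mathcal M_\omega\ge0$, as required.

(ii): The estimate now involves two points of the graph, namely the solution and the last pair, whereas Proposition 2.4 allows only one. We first remove the solution from the estimate.

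Set $\mu=2c'$, and apply $\mathsf P$ with $A$ replaced by $A^\mu=A+\mu(\cdot-x_0)$. Since
$$
x+\tau\big(v+\mu(x-x_0)\big)=y\iff x+\frac{\tau}{1+\tau\mu}\,v=\frac{y+\tau\mu x_0}{1+\tau\mu},
$$
this is a linear method $\mathsf P^\mu$ for $(A,B)$, with the same numbers of steps. From now on, the notation refers to $\mathsf P^\mu$. Set
$$
r_\mu=v_N+Bx_N+\mu(x_N-x_0).
$$
In a convex instance, $A^\mu$ is a subdifferential. The operator $A^\mu+B$ is maximally monotone and $\mu$-strongly monotone. It has a zero $x_\mu$, and $\mu\|x_N-x_\mu\|\le\|r_\mu\|$. The hypothesis gives
$$
\|r_\mu\|\le c\|x_0-x_\mu\|\le c\|x_0-x_N\|+\tfrac12\|r_\mu\|,
$$
so that $\|r_\mu\|\le2c\|x_0-x_N\|$.

Take as experiments the free runs of $\mathsf P^\mu$, indexed by $\mathcal I_{N-1}$, with $(x_*,v_*)=(x_N,v_N)$. Since $2c<\mu$, the first observation and Young's inequality give (b) for
$$
Q=\mu^2\|x_0-x_N\|^2+K'\|e\|^2-\|r_\mu\|^2.
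$$
For (c), take distinct points $x_i$ and $v_i=x_i$. Let $\omega$ be the resulting circulation.

Define $\mathsf P'$ by answering the first $N-1$ backward steps of $\mathsf P^\mu$ with the rule of Proposition 2.4, and leaving the last one unchanged. On any instance, $e=0$ and $(x_N,v_N)\in\operatorname{gra}A$, so $Q\ge\mathcal M_\omega\ge0$. With $r=v_N+Bx_N$, this reads
$$
\|r\|^2\le2\mu\langle r,x_0-x_N\rangle .
$$
If $\bar x\in\operatorname{zer}(A+B)$, monotonicity gives $\langle r,x_N-\bar x\rangle\ge0$. Therefore $\|r\|\le2\mu\|x_0-\bar x\|=4c'\|x_0-\bar x\|$.

(iii): An experiment is a free run of $\mathsf P$ with $e=0$, together with an arbitrary pair $(x_*,v_*)$. Set
$$
Q=c\|x_0-x_*\|^2-g(x_N)+g(x_*)-\langle v_*,x_N-x_*\rangle .
$$
If the pairs lie in $\operatorname{gra}\partial f$, the run is exact and $\langle v_*,x_N-x_*\rangle\le f(x_N)-f(x_*)$. This gives (b). For (c), take the instance in the statement, a point $x_*\notin\{x_1,\dots,x_N\}$, and any $v_*\in\partial f(x_*)$. Conclude as in (i), with output $\hat x=x_N$. □

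### 3.2. Discussion

**3.2.1. Best constants.** Fix $\mathcal B$ and upper bounds on the numbers of forward and backward steps. Let $\delta^{\rm cvx}$ and $\rho^{\rm cvx}$ be the infima, over linear methods, of the distance and residual constants on convex instances. Let $\delta^{\rm mon}$ and $\rho^{\rm mon}$ be the infima on all instances. Theorem 3.2 gives
$$
\delta^{\rm mon}=\delta^{\rm cvx},\qquad \rho^{\rm cvx}\le\rho^{\rm mon}\le4\rho^{\rm cvx},
$$
whether or not these constants are known.

**3.2.2. Scope.** Each resolvent counts as one step, whatever its parameter. The method $\mathsf P'$ depends on $N$ and on the estimate being transferred. Methods whose coefficients depend on the iterates, such as line searches, are not covered. Once the circulation is known, Lemma 2.3 computes $\mathsf P'$.

**3.2.3. Origin of the tools.** Lemma 2.3 is Gaussian elimination for Eulerian Laplacians (see [11]). Factoring a multiplier into causal and anticausal parts is classical in absolute stability theory [32], where it serves to analyze a given system. Here the factors become part of the algorithm.

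## 4. ACCELERATION: AN EXPLICIT ALGORITHM

Theorem 3.2 (ii) shows that an $O(N^{-2})$ residual estimate for composite minimization carries over to $A+\nabla g$. We now give closed formulas and a direct proof of this rate, allowing an additional forward operator that need not be a gradient.

**Assumption 2.** The operator $A:\mathscr H\rightrightarrows\mathscr H$ is maximally monotone. The function $g:\mathscr H\to\mathbf R$ is convex and differentiable, and $\nabla g$ is $L$-Lipschitz. The map $C:\mathscr H\to\mathscr H$ is monotone and $M$-Lipschitz.

Fix $N\ge1$, parameters $\gamma_1,\dots,\gamma_N>0$, and tolerances $\sigma_1,\dots,\sigma_N\ge0$. Set $t_0=0$ and
$$
t_k=\sum_{j=1}^k\gamma_j,\qquad T=t_N,\qquad \lambda_k=\frac{\gamma_kT}{t_k(T-t_{k-1})}.
$$
Since
$$
1-\lambda_k=\frac{t_{k-1}(T-t_k)}{t_k(T-t_{k-1})},
$$
we have $0<\lambda_k\le1$ and $\lambda_1=\lambda_N=1$.

Start from $x_0\in\mathscr H$ and $s_0=0$. For $k=1,\dots,N$, compute
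$$
\begin{aligned}
a_k&=x_0+\frac{t_{k-1}}{t_k}(x_{k-1}-x_0),\\
y_k&=a_k-\gamma_k\frac{t_{k-1}}{t_k}s_{k-1},\\
\tilde z_k&=x_{k-1}+\lambda_k^{-1}(y_k-x_{k-1}),\\
u_k&=\lambda_k^{-1}\big[a_k-(1-\lambda_k)(x_{k-1}+\gamma_ks_{k-1})\big]-\gamma_k\nabla g(y_k).
\end{aligned} \tag{4}
$$
Then find $z_k$ and $w_k\in(A+C)z_k$ such that
$$
\|z_k+\gamma_kw_k-u_k\|\le\sigma_k\|z_k-\tilde z_k\|, \tag{5}
$$
and relax both components:
$$
x_k=(1-\lambda_k)x_{k-1}+\lambda_kz_k,\qquad s_k=(1-\lambda_k)s_{k-1}+\lambda_k\big(w_k+\nabla g(y_k)\big). \tag{6}
$$

Condition (5) is a relative error criterion in the spirit of [28]. It holds with $\sigma_k=\gamma_kM$ for the following step, of the type introduced by Tseng [30]:
$$
z_k=J_{\gamma_kA}(u_k-\gamma_kC\tilde z_k),\qquad w_k=\frac{u_k-z_k}{\gamma_k}-C\tilde z_k+Cz_k. \tag{7}
$$

### 4.1. The residual estimate

**Theorem 4.1.** *Let Assumption 2 hold, and suppose that*
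$$
\sigma_k^2+\frac{LT\gamma_k^2}{t_k(T-t_k)}\le1\quad(1\le k<N),\qquad \sigma_N+L\gamma_N\le1. \tag{8}
$$
*Let the iterates satisfy (4)–(6). Then $r=w_N+\nabla g(x_N)$ belongs to $(A+C+\nabla g)x_N$, and*
$$
\frac T2\|r\|^2\le\langle r,x_0-x_N\rangle . \tag{9}
$$
*In particular, $\|r\|\le2\|x_0-x_*\|/T$ for every zero $x_*$ of $A+C+\nabla g$.*

*Proof.* Since $\lambda_N=1$, we have $x_N=z_N$, which gives the inclusion. By (4) and (6),
$$
x_k+\gamma_ks_k-a_k=\lambda_k(z_k+\gamma_kw_k-u_k),\qquad x_k-y_k=\lambda_k(z_k-\tilde z_k).
$$
Thus (5) becomes
$$
\|x_k+\gamma_ks_k-a_k\|\le\sigma_k\|x_k-y_k\|. \tag{10}
$$
Set $\Delta_k=\langle s_k-s_{k-1},x_k-x_{k-1}\rangle$. This quantity need not be nonnegative, but it will cancel between the next two estimates.

*Step 1: the anchor.* Define
$$
E_k=t_k\langle s_k,x_k-x_0\rangle+\frac{t_k^2}2\|s_k\|^2,\qquad d=s_k-\frac{t_{k-1}}{t_k}s_{k-1}.
$$
Identity (1), with $a=t_k$ and $b=-t_{k-1}$, gives
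$$
t_k\langle s_k,x_k-x_0\rangle-t_{k-1}\langle s_{k-1},x_{k-1}-x_0\rangle+\frac{t_kt_{k-1}}{\gamma_k}\Delta_k=\frac{t_k^2}{\gamma_k}\langle d,x_k-a_k\rangle .
$$
The definition of $y_k$ gives
$$
\frac{t_k^2}2\|s_k\|^2-\frac{t_{k-1}^2}2\|s_{k-1}\|^2=\frac{t_k^2}{\gamma_k}\Big\langle d,\ a_k-y_k+\frac{\gamma_k}2d\Big\rangle .
$$
Add these equalities and use $x_k-y_k+\gamma_kd=x_k+\gamma_ks_k-a_k$, to obtain
$$
E_k-E_{k-1}+\frac{t_kt_{k-1}}{\gamma_k}\Delta_k=\frac{t_k^2}{2\gamma_k^2}\Big(\|x_k+\gamma_ks_k-a_k\|^2-\|x_k-y_k\|^2\Big). \tag{11}
$$
This identity holds for any value of the vector $s_k$.

*Step 2: the relaxation.* Define
$$
D(x)=g(x)-g(x_N)-\langle\nabla g(x_N),x-x_N\rangle,\qquad \varepsilon_k=D(x_k)-\langle s_k-r,x_k-x_N\rangle .
$$
The function $D$ is convex and nonnegative, and $D(x_N)=0$. Let $\ell$ be its tangent affine function at $y_k$, and write $h_k=w_k+\nabla g(y_k)$. We have $h_k-r=\nabla D(y_k)+w_k-w_N$. Since $\ell(x_N)\le0$ and $A+C$ is monotone,
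$$
\ell(z_k)\le\langle\nabla D(y_k),z_k-x_N\rangle\le\langle h_k-r,z_k-x_N\rangle .
$$
The descent lemma and $\ell(x_{k-1})\le D(x_{k-1})$ now yield
$$
D(x_k)\le(1-\lambda_k)D(x_{k-1})+\lambda_k\langle h_k-r,z_k-x_N\rangle+\frac L2\|x_k-y_k\|^2 .
$$
On the other hand, (1) and (6) give
$$
\langle s_k-r,x_k-x_N\rangle=(1-\lambda_k)\langle s_{k-1}-r,x_{k-1}-x_N\rangle+\lambda_k\langle h_k-r,z_k-x_N\rangle-\frac{1-\lambda_k}{\lambda_k}\Delta_k .
$$
For $0\le k<N$, set $m_k=Tt_k/(T-t_k)$. For $1\le k<N$, we have $m_k(1-\lambda_k)=m_{k-1}$ and $m_{k-1}/\lambda_k=t_kt_{k-1}/\gamma_k$. Subtracting the last two displays and multiplying by $m_k$, we get
$$
m_k\varepsilon_k\le m_{k-1}\varepsilon_{k-1}+\frac{t_kt_{k-1}}{\gamma_k}\Delta_k+\frac{Lm_k}2\|x_k-y_k\|^2 . \tag{12}
$$

*Step 3: conclusion.* Add (11) and (12), and use (10) and (8). It follows that $E_k+m_k\varepsilon_k$ is nonincreasing for $0\le k<N$. It vanishes at $k=0$, so
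$$
E_{N-1}\le-m_{N-1}\varepsilon_{N-1}\le\frac{t_Nt_{N-1}}{\gamma_N}\langle r-s_{N-1},x_N-x_{N-1}\rangle . \tag{13}
$$
Apply (11) with $k=N$, and with $r$ in place of $s_N$. Since $r-s_N=\nabla g(x_N)-\nabla g(y_N)$, inequalities (10) and (8) give
$$
\|x_N+\gamma_Nr-a_N\|\le(\sigma_N+L\gamma_N)\|x_N-y_N\|\le\|x_N-y_N\| .
$$
The right-hand side of (11) is therefore nonpositive. Together with (13), this yields $T\langle r,x_N-x_0\rangle+\frac{T^2}2\|r\|^2\le0$, which is (9). The last assertion follows from $\langle r,x_N-x_*\rangle\ge0$. □

### 4.2. Choice of the parameters

**Lemma 4.2.** *Let $T>0$, $\psi=\pi/(N+1)$, and*
$$
\gamma_k=T\tan(\psi/2)\sin(k\psi),\qquad 1\le k\le N. \tag{14}
$$
*Then $t_N=T$ and $\gamma_k\le2T/(N+1)$. Moreover, (8) holds if $\sigma_k+20LT/(N+1)^2\le1$ for all $k$.*

*Proof.* Summing the sines gives
$$
t_k=T\,\frac{\sin\frac{k\psi}2\,\sin\frac{(k+1)\psi}2}{\cos\frac\psi2},\qquad T-t_k=T\,\frac{\cos\frac{k\psi}2\,\cos\frac{(k+1)\psi}2}{\cos\frac\psi2}.
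$$
In particular, $t_N=T$. The bound on $\gamma_k$ follows from $\tan\theta\le4\theta/\pi$ on $[0,\pi/4]$.

For $1\le k<N$, we have $t_k(T-t_k)=\gamma_k\gamma_{k+1}/\big(4\sin^2(\psi/2)\big)$ and $\gamma_k\le\gamma_{k+1}+\gamma_1\le2\gamma_{k+1}$. Hence
$$
\frac{\gamma_k^2}{t_k(T-t_k)}\le2\psi^2\le\frac{20}{(N+1)^2}.
$$
Finally, $\gamma_N=2T\sin^2(\psi/2)\le T\psi^2/2$, and $\sigma_k^2\le\sigma_k$. □

**Corollary 4.3.** *Let Assumption 2 hold with $L+M>0$, and let $x_*$ be a zero of $A+C+\nabla g$. Run (4), (7), (6) with the parameters (14), where*
$$
\frac1T=\frac{20L}{(N+1)^2}+\frac{2M}{N+1}.
$$
*Each iteration uses one gradient, one resolvent of $A$ and two values of $C$, and*
$$
\operatorname{dist}\big(0,(A+C+\nabla g)x_N\big)\le\Big(\frac{40L}{(N+1)^2}+\frac{4M}{N+1}\Big)\|x_0-x_*\| .
$$

*Proof.* We have $\sigma_k=\gamma_kM\le2MT/(N+1)$. Apply Lemma 4.2 and Theorem 4.1. □

For instance, consider the saddle problem $\min_x\max_yf(x)+g(x)+\langle Kx,y\rangle-h(y)$, with $f,h$ proper, lower-semicontinuous and convex, and $K$ bounded and linear. Take $A=\partial f\times\partial h$ and $C(x,y)=(K^*y,-Kx)$. If a saddle point exists, the residual of the optimality conditions is $O(L/N^2+\|K\|/N)$. The backward steps are proximal steps of $f$ and $h$.

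### 4.3. Inexact computation of the backward steps

Inequality (9) has the relative form required in (5). The algorithm can therefore compute its own large backward steps, which separates the costs of the different operators.

**Corollary 4.4.** *Let Assumption 2 hold with $L>0$, and suppose that $A+C+\nabla g$ has a zero within a given distance $R>0$ of $x_0$. Let $\epsilon>0$ and $\bar\gamma\in\,]0,+\infty]$, and set*
$$
N=\Big\lceil9\sqrt{LR/\epsilon}\Big\rceil,\qquad N'=5N+8\Big(M+\frac1{\bar\gamma}\Big)\frac R\epsilon .
$$
*A point having a residual of norm at most $\epsilon$ can be computed with $N$ gradients of $g$, at most $2N'$ values of $C$, and at most $N'$ resolvents of $A$, whose parameters do not exceed $\bar\gamma$.*

*Proof.* Use (14) with $T=2R/\epsilon$, and take $\sigma_k=1/2$. Since $20LT/(N+1)^2\le1/2$, Lemma 4.2 and Theorem 4.1 give $\|r\|\le\epsilon$. It remains to satisfy (5).

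The map $C_kz=Cz+(z-u_k)/\gamma_k$ is monotone and $(M+1/\gamma_k)$-Lipschitz. Run (4), (7), (6) on $A+C_k$, with $g=0$, starting from $\tilde z_k$. Use $n_k=\lceil4\gamma_k/\rho_k\rceil$ iterations with the constant parameter
$$
\rho_k=\big(M+1/\gamma_k+1/\bar\gamma\big)^{-1}.
$$
Condition (8) holds for this inner run. By (9), it produces $z_k$ and $w_k\in(A+C)z_k$ with
$$
\Big\|w_k+\frac{z_k-u_k}{\gamma_k}\Big\|\le\frac2{n_k\rho_k}\|z_k-\tilde z_k\|\le\frac1{2\gamma_k}\|z_k-\tilde z_k\|,
$$
which is (5). Finally, $n_k\le5+4\gamma_k(M+1/\bar\gamma)$, so $\sum_kn_k\le N'$. □

### 4.4. Discussion

The energy $E_k$ is the one used for anchored extragradient methods [20, 31]. For anchored proximal schemes in higher-order methods, see [14]. We claim no new rate for $g=0$. Step 2 combines the averaging of accelerated gradient methods [5] with the transportation formula for enlargements of monotone operators [9].

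What is specific here is the choice of $\lambda_k$. It makes $\Delta_k$ cancel between (11) and (12), and it returns to 1 at the end, so that the last iterate has a true residual.

## 5. LOWER BOUNDS

When $C=0$, the parameters of Corollary 4.3 have mean of order $N/L$. We show that this is necessary, even for methods that are not linear. The case of a single fixed parameter is due to Park and Ryu [25].

**Theorem 5.1.** *Let $\mathscr H$ be infinite-dimensional, $x_0\in\mathscr H$, $R,T>0$ and $n\in\mathbf N$. Consider a deterministic method that evaluates at most $n$ resolvents of $A$ and returns a point $\hat x$. Its arguments, parameters and output may depend arbitrarily on earlier answers, but the parameters are positive and add up to at most $T$. Then there is a maximally monotone $A$, with a zero at distance $R$ from $x_0$, such that*
$$
\operatorname{dist}(0,A\hat x)\ge\frac R{5T}.
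$$

*Proof.* We may take $x_0=0$.

*A model operator.* Let $\mathscr E$ be the real Hilbert space of square-integrable functions $F$ on the imaginary axis with $F(\bar\zeta)=\overline{F(\zeta)}$, normed by $\|F\|^2=\frac1{2\pi}\int_{\mathbf R}|F(i\theta)|^2d\theta$. Set
$$
F_*(\zeta)=\frac{2R\sqrt T}{(1+T\zeta)^2},\qquad (A_0F)(\zeta)=\zeta\big(F(\zeta)-F_*(\zeta)\big),
$$
with $A_0$ defined on its natural domain. Then $\|F_*\|=R$ and $A_0F_*=0$. Multiplication by $\zeta$ is skew-adjoint, so $A_0$ is maximally monotone, and
$$
J_{\gamma A_0}F=\frac{F+\gamma\zeta F_*}{1+\gamma\zeta}.
$$
Given parameters $\gamma_1,\gamma_2,\dots$, set $\Pi_k=\prod_{j\le k}(1+\gamma_j\zeta)$. Let $V_k$ consist of the functions $\zeta F_*P/\Pi_k$, with $P$ a real polynomial of degree less than $k$, and let $V_0=\{0\}$. Then $V_{k-1}\subset V_k$ and $J_{\gamma_kA_0}V_{k-1}\subset V_k$.

*The residual on $V_m$.* Suppose that $\gamma_1+\dots+\gamma_m\le T$. Let $F\in V_m$ and $G=A_0F$. Put $\gamma_{m+1}=\gamma_{m+2}=T$ and $t_k=\sum_{j\le k}\gamma_j$. The function $G$ is rational, with denominator $\Pi_{m+2}$ and numerator of degree at most $m+1$. Moreover, $G'(0)=-2R\sqrt T$.

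An orthonormal basis for such rational functions is the Takenaka-Malmquist system
$$
\varphi_k(\zeta)=\frac{\sqrt{2\gamma_k}}{1+\gamma_k\zeta}\prod_{j<k}\frac{1-\gamma_j\zeta}{1+\gamma_j\zeta},\qquad 1\le k\le m+2 .
$$
Indeed, each $\varphi_k$ has norm 1. For $j<k$, the product $\varphi_k\overline{\varphi_j}$ extends holomorphically to the right half-plane and is $O(|\zeta|^{-2})$, so its integral vanishes.

Since $\varphi_k'(0)=-\sqrt{2\gamma_k}\,(t_{k-1}+t_k)$, the Cauchy-Schwarz inequality gives
$$
4R^2T\le\|G\|^2\sum_{k=1}^{m+2}2\gamma_k(t_{k-1}+t_k)^2\le8\|G\|^2\int_0^{3T}t^2\,dt=72\,T^3\|G\|^2 .
$$
Therefore
$$
\|A_0F\|\ge\frac R{\sqrt{18}\,T}\ge\frac R{5T}\qquad\text{for all }F\in V_m. \tag{15}
$$

*Embedding the model.* We use the resisting-oracle argument of [23]. Before the $k$-th call, we have a linear isometry $U:V_{k-1}\to\mathscr H$ and a finite-dimensional subspace $Z$ orthogonal to its range. Initially, $Z=\{0\}$.

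Write the argument of the call as $UF+h$, with $F\in V_{k-1}$ and $h\perp UV_{k-1}$. Add $h$ to $Z$, extend $U$ isometrically to $V_k$ with range orthogonal to $Z$, and answer $U(J_{\gamma_kA_0}F)+h$. When the method stops, after $m$ calls, decompose $\hat x=UF+h$ in the same way, with $F\in V_m$, and add $h$ to $Z$.

Since $\mathscr E$ is separable and $Z$ is finite-dimensional, $U$ extends to an isometry from $\mathscr E$ into $Z^\perp$. Define $A(UF+h)=UA_0F$ for $F\in\operatorname{dom}A_0$ and $h\perp U\mathscr E$. This operator is maximally monotone, agrees with all the answers, and vanishes at $UF_*$. The conclusion follows from (15). □

The other two lower bounds are known, already for $A=0$. There is an absolute constant $\kappa>0$ with the following property, in infinite dimension and with a solution within distance $R$ of $x_0$:

- No deterministic method with $n\ge1$ gradients guarantees a residual below $\kappa LR/n^2$ for all convex quadratic $g$ with $L$-Lipschitz gradient [23].
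- No deterministic method with $n\ge1$ values of $C$ guarantees a residual below $\kappa MR/n$ for all affine, monotone, $M$-Lipschitz $C$ [23, 31].

Thus Corollary 4.3 is optimal up to an absolute constant. For $\epsilon\le LR$, so is the number of gradients in Corollary 4.4. By Theorem 5.1, the term $R/(\bar\gamma\epsilon)$ in that corollary is also necessary, and the bound $2R/T$ of Theorem 4.1 is within a factor 10 of the best possible for a total parameter $T$.

## 6. FURTHER REMARKS

### 6.1. Summary

For $A+\nabla g$, the optimal worst-case residual of deterministic methods in infinite dimension, after $N$ forward and $N$ backward steps, has the following order.

| | Parameters at most $1/L$ | Free parameters |
|---|---|---|
| $A$ a subdifferential | $LR/N^2$ ([19, 23]) | $LR/N^2$ ([19, 23]) |
| $A$ maximally monotone | $LR/N$ ([15], Theorem 5.1) | $LR/N^2$ (Corollary 4.3, [23]) |

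In terms of the regularized Newton dynamic, a small Levenberg-Marquardt coefficient does not improve the optimal order for convex minimization. For a general monotone $A$, it is needed for Nesterov's rate, and it makes that rate attainable.

### 6.2. The forward operator

If $B$ is $\beta$-cocoercive, then $I-\beta B$ is the resolvent of index $\beta$ of the maximally monotone operator $B_{-\beta}=(B^{-1}-\beta I)^{-1}$ [4, Lemma 2.1 and Section 3.4.1]. A forward step is thus a backward step whose parameter cannot be changed, and Proposition 2.4 does not apply to it. This agrees with the known rates: the optimal residual has order $N^{-2}$ for gradients, but only $N^{-1}$ for cocoercive maps [25].

### 6.3. Perspectives

(i) We do not know the best constant in Theorem 3.2 (ii), nor whether it exceeds 1.

(ii) The methods of Sections 3 and 4 depend on a prescribed horizon. We make no claim about convergence of an infinite sequence of iterates.

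(iii) A transfer principle for line searches would need a circulation that is revealed during the run. Lemma 2.3 eliminates the indices from last to first, so a different argument is required.
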